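# On the price of a large tail weight in MPC without terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the closed-loop cost of model predictive control (MPC) depends on the weight $\lambda$ placed on an optimized finite tail. Increasing $\lambda$ enlarges the certified region of stability, but the available performance bounds grow linearly with it. We work with compact constraint sets and fixed horizons, under a local relaxed dynamic programming condition on the tail. For nonlinear systems whose tail cost is locally bounded by a multiple of the stage cost, we show that the closed-loop cost is $O(\ln\lambda)$, with a sharp leading coefficient. For linear systems with positive definite quadratic costs and convex constraint sets having the origin in their interior, the shape of these sets is decisive. If they are P-sets, a class that includes polytopes and ellipsoids, then exponential stability and suboptimality bounds hold uniformly in $\lambda$ on the whole certified region. Conversely, for every semialgebraic input set that is not a P-set and every control horizon $N\ge2$, we construct a linear plant whose closed-loop cost grows like $\ln\lambda$. An explicit controllable example with a second-order cone constraint completes the analysis.

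## I. Introduction

Model predictive control (MPC) is usually made stabilizing by a terminal cost and a terminal constraint [1]. Both can be hard to design, and a common way to reduce this effort is to penalize the end of the prediction heavily.

Limon et al. [2] showed that the terminal constraint can be dropped on a region that grows with the weight of the terminal cost. Alamir [3] obtained stability from rapidly increasing stage weights. Recently, Perez, Sanchez, Fele and Limon [4] removed the terminal cost as well. They append to an $N$-step cost a tail of $M$ steps, optimized online and multiplied by $\lambda$. Every state that can be steered in $N$ steps into a strict sublevel set of the tail cost is certified once $\lambda$ is large enough. Since the required weight depends on constants that are seldom known, it is tempting to choose it very large.

What this choice costs is not clear. The guarantee of [4, Proposition 10] is $\lambda$ times the optimal infinite-horizon cost. The estimates for general terminal costs in [5, Theorem 5] and [6, Proposition 13] improve with $N$, but they too are affine in the weight; see [7], [8] for earlier bounds with terminal costs. All arguments that bound the closed-loop cost by the optimal value share this limitation, because the optimal value grows linearly in $\lambda$ at every state that cannot reach the origin exactly in $N$ steps. Yet the experiments in [6] show hardly any loss from an enlarged terminal cost.

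In this note, we determine how the closed-loop cost itself can grow, for compact constraint sets and fixed $N$ and $M$. Under the tail condition of [4] and a linear bound on the tail cost, the growth is at most logarithmic. For linear-quadratic problems whose constraint sets have the P-property of Balashov [9], the cost stays within a fixed factor of the optimum, however large $\lambda$ is. Among semialgebraic input sets, and for $N\ge2$, this property is also necessary for such a bound to hold for all linear plants. In particular, polytopic constraints behave differently from conic ones, such as friction cones, although both give convex programs.

P-sets and their relation to open linear maps are known in convex geometry [9], [10]; see also [11]. To our knowledge, their role in MPC has not been observed before.

Section II recalls the scheme of [4]. Section III proves the upper bounds and the converse. Section IV works out an example, and Section V gives our conclusions.

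*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\ln^+t=\ln\max\{1,t\}$. The semidefinite order is denoted by $\preceq$. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities.

## II. Problem definition

### A. Setup

Consider the system
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb X\subset\mathbb R^n,\quad u(k)\in\mathbb U\subset\mathbb R^m,$$
where $\mathbb X$ and $\mathbb U$ are compact and contain the origin. The map $f$ and the stage cost $\ell$ are continuous and vanish at $(0,0)$, and $\ell(x,u)\ge\xi(\|x\|)$ for some $\xi\in\mathcal K_\infty$. We set $L=\max_{\mathbb X\times\mathbb U}\ell>0$.

Let $\mathbb U_N(x)$ be the set of sequences in $\mathbb U^N$ for which $x(0)=x,x(1),\dots,x(N)$ all lie in $\mathbb X$. Define
$$V_M(x)=\min_{\boldsymbol u\in\mathbb U_M(x)}\sum_{k=0}^{M-1}\ell(x(k),u(k)),$$
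with $V_M(x)=+\infty$ if $\mathbb U_M(x)$ is empty. Let $\mu_M(x)$ be the first input of a minimizer, and let $V_\infty$ be the optimal infinite-horizon cost. The horizons $N,M\ge1$ are fixed throughout.

**Assumption 1.** There are $\alpha\in(0,1]$ and $\beta>0$ such that $\Omega=\{x\in\mathbb X:V_M(x)\le\beta\}$ is a neighborhood of the origin in $\mathbb X$, and
$$V_M(f(x,\mu_M(x)))\le V_M(x)-\alpha\,\ell(x,\mu_M(x))\qquad\forall x\in\Omega.\tag{1}$$

**Assumption 2.** There is $\gamma\ge1$ such that $V_M(x)\le\gamma\,\ell(x,\mu_M(x))$ for all $x\in\Omega$.

Assumption 1 is the tail condition of [4], needed here only for the tail length in use. Assumption 2 is additional. It follows from the cost controllability bounds normally used to verify (1), and it is automatic in the linear-quadratic case.

### B. MPC formulation

For $\boldsymbol u\in\mathbb U_N(x)$, we call $S(x,\boldsymbol u)=\sum_{k=0}^{N-1}\ell(x(k),u(k))$ the *head cost* and $x(N)$ the *endpoint*. The controller of [4] applies the first input of a minimizer of
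$$V_{N,M}(x;\lambda)=\min_{\boldsymbol u\in\mathbb U_N(x)}\ S(x,\boldsymbol u)+\lambda V_M(x(N)).\tag{2}$$
Our results hold for any choice among minimizers. Let $d>0$ satisfy $\ell(x,u)\ge d$ for all $x\in\mathbb X\setminus\Omega$ and $u\in\mathbb U_1(x)$. The certified region is
$$\tilde\Gamma(\lambda)=\{x\in\mathbb X:V_{N,M}(x;\lambda)\le Nd+\lambda\beta\}.$$

Subscripts denote closed-loop time. Thus $x_k$ and $u_k$ are the closed-loop state and input from $x_0=x$, and
$$\ell_k=\ell(x_k,u_k),\qquad J^{cl}(x;\lambda)=\sum_{k\ge0}\ell_k.$$
The minimizer of (2) at $x_k$ has head cost $S_k$ and endpoint $y_k$. We write $T_k=V_M(y_k)$ and $\Phi_k=S_k+\lambda T_k$.

The following facts are from [4, Lemma 5, Theorem 7 and Proposition 10], which build on [2]. We recall the argument because our standing hypotheses differ slightly.

**Proposition 3.** Let Assumption 1 hold and $\lambda\ge1/\alpha$. Then $\tilde\Gamma(\lambda)$ contains $\Omega$ and is invariant. For $x\in\tilde\Gamma(\lambda)$, all $y_k$ lie in $\Omega$, and
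$$J^{cl}(x;\lambda)\le V_{N,M}(x;\lambda)\le\lambda V_\infty(x).$$

*Proof.* By (1), applying $\mu_M$ for any number of steps from $z\in\Omega$ and then paying the weighted tail costs at most $\lambda V_M(z)\le\lambda\beta$. Hence $\Omega\subseteq\tilde\Gamma(\lambda)$, and an optimal prediction that visits $\Omega$ ends in $\Omega$. An optimal prediction from $x_k\in\tilde\Gamma(\lambda)$ that avoids $\Omega$ before time $N$ has $S_k\ge Nd$, so again $T_k\le\beta$.

Now form the *shifted sequence* by deleting the first input and appending $\mu_M(y_k)$. It is admissible at $x_{k+1}$. With $\hat\ell_k=\ell(y_k,\mu_M(y_k))\le T_k$, its head cost $\hat S_k$ and endpoint $\hat y_k$ satisfy
$$\hat S_k=S_k-\ell_k+\hat\ell_k,\qquad V_M(\hat y_k)\le T_k-\alpha\hat\ell_k.\tag{3}$$
Therefore
$$\Phi_{k+1}\le\Phi_k-\ell_k-(\lambda\alpha-1)\hat\ell_k.\tag{4}$$
This gives invariance and, after summation, the first bound. The second holds because $\lambda\ge1$. ∎

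We are interested in the growth of $J^{cl}$ and of the suboptimality ratio
$$\kappa(\lambda)=\sup_{x\in\tilde\Gamma(\lambda)\setminus\{0\}}\frac{J^{cl}(x;\lambda)}{V_\infty(x)},$$
for which Proposition 3 gives $\kappa(\lambda)\le\lambda$.

## III. Theoretical analysis

### A. Logarithmic bounds

The last term of (4) is discarded in the usual analysis. Keeping it shows that the part of the optimal value that grows with $\lambda$ decays geometrically. Define
$$\rho_\lambda=1-\frac{\alpha-1/\lambda}{\gamma},\qquad W(x)=\min\{\beta,V_\infty(x)\}.$$

**Lemma 4.** Let Assumptions 1 and 2 hold, $\lambda>1/\alpha$ and $x\in\tilde\Gamma(\lambda)$. Then $\rho_\lambda\in(0,1)$ and
$$\Phi_k\le NL+\lambda\rho_\lambda^kW(x)\qquad\forall k\ge0.$$
In particular, with $\rho=1-\alpha/(2\gamma)$,
$$T_k\le NL/\lambda+\rho^k\beta\qquad\text{whenever }\lambda\ge2/\alpha.\tag{5}$$

*Proof.* We have $\hat\ell_k\ge T_k/\gamma$ and $\lambda T_k\ge\Phi_k-NL$. Hence (4) gives $\Phi_{k+1}-NL\le\rho_\lambda(\Phi_k-NL)$. Moreover, $\Phi_0-NL\le\lambda T_0\le\lambda\beta$ and $\Phi_0\le\lambda V_\infty(x)$. Iterating proves the first claim, and (5) follows from $T_k\le\Phi_k/\lambda$. ∎

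**Theorem 5.** Let Assumptions 1 and 2 hold. For all $\lambda>1/\alpha$ and $x\in\tilde\Gamma(\lambda)$,
$$J^{cl}(x;\lambda)\le L\left(N+2+\frac{\ln^+(\lambda W(x)/L)}{\ln(1/\rho_\lambda)}\right).\tag{6}$$

*Proof.* Let $k$ be the fraction in (6) rounded up, so that $\lambda\rho_\lambda^kW(x)\le L$. The first $k$ steps cost at most $kL$. By Proposition 3 and Lemma 4, the remaining steps cost at most $\Phi_k\le(N+1)L$. ∎

**Remark 6.** The leading coefficient in (6) cannot be reduced by any universal factor. Take $0<\varepsilon<a$ with $a+\varepsilon\le1$, and
$$f(x,u)=(a-\varepsilon u)x,\qquad \ell=x^2+u^2,\qquad |x|\le\delta,\quad|u|\le1,\qquad N=M=1.$$
Here $V_1(x)=x^2$, $\Omega=\mathbb X$, $\alpha=1-a^2$, $\gamma=1$ and $L=1+\delta^2$. The controller minimizes $u^2+\lambda x^2(a-\varepsilon u)^2$, so it applies $u=1$ whenever $\lambda x^2\varepsilon(a-\varepsilon)\ge1$. Thus, for $x\ne0$,
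$$\liminf_{\lambda\to\infty}\frac{J^{cl}(x;\lambda)}{\ln\lambda}\ge\frac1{2\ln(1/(a-\varepsilon))}.$$
The corresponding upper limit from (6) is $(1+\delta^2)/(2\ln(1/a))$, and the two agree as $\varepsilon,\delta\to0$.

In this example $\kappa(\lambda)$ grows linearly. Indeed, $V_\infty(x)\le x^2/(1-a^2)$, whereas $J^{cl}\ge1$ at $x^2=1/(\lambda\varepsilon(a-\varepsilon))$. So the order of the relative bound in [4] is attained by nonlinear systems, at states that approach the origin as $\lambda$ grows.

This last effect is absent for linear systems. By a *convex LQ problem* we mean one in which

- $f(x,u)=Ax+Bu$ and $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$, with $Q$ and $R$ positive definite;
- $\mathbb X$ and $\mathbb U$ are compact and convex, with the origin in their interior;
- Assumption 1 holds.

Near the origin, the constraints in $V_M$ are then inactive, so $V_M(x)=\|x\|_\Pi^2$ and $\mu_M(x)=Kx$, where $\Pi\succeq Q$ is the $M$-step Riccati matrix. On the rest of $\Omega$, we have $V_M\le\beta$ and $\ell$ is bounded away from zero. Hence Assumption 2 holds.

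**Lemma 7.** For a convex LQ problem, there are $r,c>0$ and $\sigma\in(0,1)$ such that $\|x_k\|+\|u_k\|\le c\sigma^k\|x\|$ for all $\|x\|\le r$, $k\ge0$ and $\lambda\ge1/\alpha$.

The proof is given in the Appendix.

**Corollary 8.** Every convex LQ problem satisfies $\kappa(\lambda)=O(\ln\lambda)$ as $\lambda\to\infty$.

*Proof.* We have $V_\infty(x)\ge\|x\|_Q^2$. Apply Lemma 7 if $\|x\|\le r$, and Theorem 5 otherwise. ∎

### B. Bounds independent of the weight

A large weight lets the optimizer accept a considerable increase of the head cost for a minute improvement of the endpoint, and this may recur at every step. The next property rules out such exchanges.

**Definition 9.** A compact convex set $C$ is a *P-set* if, for every direction $h\ne0$, the function
$$\varphi^C_h(z)=\max\{t\ge0:z+th\in C\}$$
is continuous on $C$.

This restates the definition of [9]. Polytopes, strictly convex compact sets and planar compact convex sets are P-sets [10, Proposition 2.2].

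Suppose that $C=\{z:E_iz\in C_i\ \forall i\}$ is compact, for finitely many linear maps $E_i$ and P-sets $C_i$. Then
$$\varphi_h^C(z)=\min_{i:\,E_ih\neq0}\varphi^{C_i}_{E_ih}(E_iz),\tag{7}$$
so $C$ is a P-set. This covers finite products and intersections of polytopes and ellipsoids.

In contrast, in dimension three or more, a set that coincides with a circular cone near its apex is not a P-set. If $h$ points to the apex along a generator, then $\varphi_h^C$ is positive on that generator, except at the apex, and vanishes on the neighboring generators.

The next lemma is a form of the known openness of linear maps on P-sets [9], [10, Theorem 2.14].

**Lemma 10.** Consider a convex LQ problem in which $\mathbb X$ and $\mathbb U$ are P-sets. For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $x\in\mathbb X$ and the endpoints of $\boldsymbol u,\boldsymbol u'\in\mathbb U_N(x)$ are within $\delta$ of each other, then some $\boldsymbol u''\in\mathbb U_N(x)$ has the same endpoint as $\boldsymbol u'$ and satisfies $S(x,\boldsymbol u'')\le S(x,\boldsymbol u)+\varepsilon$.

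*Proof.* By (7), $Z=\{(x,\boldsymbol u):\boldsymbol u\in\mathbb U_N(x)\}$ is a P-set. Let $E(x,\boldsymbol u)=(x,x(N))$, which is linear. If the claim fails, it fails along pairs $z_j,z_j'\in Z$ with $Ez_j-Ez_j'\to0$. We may assume that $z_j\to z$ and $z_j'\to z'$, so $h=z-z'$ lies in $\ker E$.

If $h=0$, put $z_j''=z_j'$. Otherwise put $z_j''=z_j'+\min\{1,\varphi_h^Z(z_j')\}h$. In the latter case $\varphi_h^Z(z')\ge1$, so the coefficient of $h$ tends to one. In both cases $z_j''\in Z$, $Ez_j''=Ez_j'$ and $z_j''\to z$. Thus $S(z_j'')-S(z_j)\to0$, a contradiction. ∎

This leads to the first half of our main result.

**Theorem 11.** Consider a convex LQ problem in which $\mathbb X$ and $\mathbb U$ are P-sets. There are $\bar c,\bar\kappa>0$ and $\sigma\in(0,1)$ such that, for all $\lambda\ge1/\alpha$ and $x\in\tilde\Gamma(\lambda)$,
$$\|x_k\|\le\bar c\,\sigma^k\|x\|\quad\forall k\ge0,\qquad J^{cl}(x;\lambda)\le\bar\kappa\,V_\infty(x).$$

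*Proof.* Take $r$ from Lemma 7 and let $\eta=\min_{\|x\|\ge r}\|x\|_Q^2$. We show that i) the head cost alone nearly obeys the usual descent inequality once the tail cost is small, ii) the ball of radius $r$ is reached in a time independent of $\lambda$, and iii) this implies both bounds.

i) Apply Lemma 10 with $\varepsilon=\eta/4$. Since $V_M(y)\ge\|y\|_Q^2$, there is $\theta\in(0,\eta/4]$ such that $V_M(y)\le\theta$ implies $\|y\|\le\delta/2$.

Suppose that $T_k,T_{k+1}\le\theta$. Then $\|\hat y_k-y_{k+1}\|\le\delta$ by (3), so some admissible sequence steers $x_{k+1}$ to $y_{k+1}$ with head cost at most $\hat S_k+\eta/4$. A minimizer of (2) has the least head cost among all admissible sequences with its endpoint. Using (3) and $\hat\ell_k\le\theta$, we obtain
$$S_{k+1}\le S_k-\ell_k+\eta/2.\tag{8}$$

ii) Let $\lambda_0=\max\{2/\alpha,\,2NL/\theta\}$, and choose $k_0$ with $\rho^{k_0}\beta\le\theta/2$. If $\lambda\ge\lambda_0$, then (5) gives $T_k\le\theta$ for all $k\ge k_0$. By (8), the head cost then drops by at least $\eta/2$ at every step with $\|x_k\|>r$. Since $S_k\in[0,NL]$, the ball is reached by time $k_0+2NL/\eta+1$.

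If $\lambda<\lambda_0$, then $\sum_k\ell_k\le\Phi_0\le NL+\lambda_0\beta$, and the ball is reached by time $(NL+\lambda_0\beta)/\eta+1$. Let $k_1$ be the larger of these two bounds.

iii) For $\|x\|\le r$, both claims follow from Lemma 7 and $V_\infty(x)\ge\|x\|^2_Q$. For $\|x\|>r$, the state stays in the compact set $\mathbb X$, and Lemma 7 applies after at most $k_1$ steps. Hence $\sigma^{-k}\|x_k\|$ and $J^{cl}(x;\lambda)$ are bounded independently of $k$, $x$ and $\lambda$. The claims follow from $\|x\|>r$ and $V_\infty(x)\ge\eta$. ∎

The constants in Theorem 11 depend on the problem data and come from a compactness argument. A quantitative form of Lemma 10 gives an explicit bound, which does not require linearity.

**Proposition 12.** Let Assumptions 1 and 2 hold. Suppose there is $H\ge0$ such that, whenever $\boldsymbol u,\boldsymbol u'\in\mathbb U_N(x)$ have endpoints $y,y'\in\Omega$, some $\boldsymbol u''\in\mathbb U_N(x)$ with endpoint $y'$ satisfies
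$$S(x,\boldsymbol u'')\le S(x,\boldsymbol u)+H\left(\sqrt{V_M(y)}+\sqrt{V_M(y')}\right).$$
Then, for all $\lambda\ge2/\alpha$ and $x\in\tilde\Gamma(\lambda)$,
$$J^{cl}(x;\lambda)\le3NL+\frac{4\gamma}{\alpha}\left(\beta+2H\sqrt{2\beta}\right).$$
Such an $H$ exists for every convex LQ problem with polytopic $\mathbb X$ and $\mathbb U$.

*Proof.* Let $\bar k\ge0$ be the first index with $\lambda\rho^{\bar k}\beta\le NL$. For $k<\bar k$, (5) gives $T_k,T_{k+1}\le2\rho^k\beta$. The argument leading to (8) now yields
$$\ell_k\le S_k-S_{k+1}+2\rho^k\beta+2H\sqrt{2\beta}\,\rho^{k/2}.$$
Sum over $k<\bar k$, using $S_0\le NL$ and $1-\sqrt\rho\ge(1-\rho)/2$. The remaining steps cost at most $\Phi_{\bar k}\le2NL$, and the bound follows.

For polytopic constraints, the set $Z$ in the proof of Lemma 10 is a polytope. By Hoffman's error bound [12], for $z,z'\in Z$ the distance from $z$ to $\{z''\in Z:Ez''=Ez'\}$ is at most a fixed multiple of $\|Ez-Ez'\|$. Since $S$ is Lipschitz on $Z$ and $V_M(y)\ge\|y\|_Q^2$, a constant $H$ exists. ∎

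### C. Necessity of the P-property

We now show that any failure of the P-property in a semialgebraic input set can keep some closed loop away from the origin for a time of order $\ln\lambda$.

**Theorem 13.** Let $\mathbb U\subset\mathbb R^m$ be compact, convex and semialgebraic, with the origin in its interior, and suppose that it is not a P-set. Let $N\ge2$ and $M\ge1$. Then there is a convex LQ problem with input set $\mathbb U$, a Schur matrix $A$ and a box $\mathbb X=\Omega$, and a state $x\in\mathbb X$ independent of $\lambda$, such that
$$J^{cl}(x;\lambda)=\Theta(\ln\lambda)\qquad\text{as }\lambda\to\infty.$$

*Proof.* The upper bound is Theorem 5. For the lower bound we i) select a curve along which the P-property fails, ii) build a plant that rewards following this curve, iii) choose the cost, and iv) show that the optimizer repeatedly postpones convergence.

i) Let $\varphi_h^{\mathbb U}$ be discontinuous. Invertible linear changes of the input can be absorbed in $B$ and $R$, so we may write $u=(v,s)\in\mathbb R^{m-1}\times\mathbb R$ with $h=(0,-1)$. Let $D$ be the projection of $\mathbb U$ onto the $v$-coordinates, and let
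$$g(v)=\min\{s:(v,s)\in\mathbb U\},\qquad v\in D.$$
Since $\varphi_h^{\mathbb U}(v,s)=s-g(v)$, the function $g$ is discontinuous at some $\bar v\in D$. It is lower semicontinuous, so $\limsup_{v\to\bar v}g(v)>g(\bar v)$. It is also convex, hence continuous at the interior point $0$, so $\bar v\ne0$. After subtracting a linear function of $v$ from $s$ and rescaling $s$, we may assume that
$$g(\bar v)=0,\qquad\limsup_{v\to\bar v}g(v)>2.$$
Put $\bar u=(\bar v,0)\in\mathbb U$ and $D_1=\{v\in D:g(v)\le1\}$, a compact set.

The point $\bar v$ lies in the closure of the semialgebraic set $\{v\in D:g(v)\ge2\}$. By the curve selection lemma [13, Proposition 8.1.13], there is an analytic semialgebraic curve $\nu$ on $(-1,1)$ with $\nu(0)=\bar v$ that lies in this set for $\tau>0$.

On $[0,1/2]$, the function $\operatorname{dist}(\nu(\tau),D_1)$ is continuous and semialgebraic, and it vanishes only at zero. By the Łojasiewicz inequality [13, Corollary 2.6.7], it is at least $\tau^p$ for some integer $p\ge1$ and all small $\tau$. Let $\hat\nu(\tau)=\bar v+\sum_{i=1}^p\nu_i\tau^i$ be the Taylor polynomial of $\nu$. There is then $\tau_0\in(0,4^{-N}]$ such that
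$$\|\nu(\tau)-\hat\nu(\tau)\|\le\frac{\tau^p}4,\qquad\operatorname{dist}(\hat\nu(\tau),D_1)\ge\frac{\tau^p}2\qquad\forall\tau\in(0,\tau_0].\tag{9}$$

ii) The input passes through a delay line of $N-2$ registers, which is absent if $N=2$. Its output $(v,s)$ drives states $z\in\mathbb R^p$, $q\in\mathbb R$ and $e,w\in\mathbb R^{m-1}$:
$$\begin{aligned}
z_i^+&=4^{-i}z_i, & e^+&=v-(q-z_1)\bar v,\\
q^+&=s, & w^+&=e-4z_1\bar v-\textstyle\sum_{i=1}^p4^i z_i\nu_i.
\end{aligned}$$
The box $\mathbb X$ bounds $|q|$, each $|z_i|$ and the modulus of the $s$-component of each register by one. The $v$-components of all registers lie in a common box containing $D$. The bounds on $e$ and then on $w$ are chosen so large that no transition from $\mathbb X$ violates them. Thus, at any $x\in\mathbb X$, an input $(v,s)\in\mathbb U$ is admissible exactly when $|s|\le1$.

Call $x\in\mathbb X$ a *$\tau$-state* if $q=1$, every register has $s$-component one, and $z_i=(4^{N-2}\tau)^i$ for all $i$. From such a state, inputs $u(j)=(v(j),s(j))$ produce
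$$w(N)=v(0)-\hat\nu(\tau),\qquad (e(N),q(N))=u(1)-\left(s(0)-\tfrac\tau4\right)\bar u.\tag{10}$$
The other components of the endpoint do not depend on $u(0)$ or $u(1)$. If $s(0)=1$, the next state is a $(\tau/4)$-state.

iii) Order the blocks of the state as $z$, the registers, $q$, $e$, $w$. Then $A$ is lower triangular with diagonal entries in $[0,1/4]$. Let $\Pi$ be diagonal with $j$th block $\varepsilon^jI$. As $\varepsilon\to0$, the matrix $\Pi^{1/2}A\Pi^{-1/2}$ tends to the diagonal of $A$. We can therefore fix $\varepsilon>0$ with $A^\top\Pi A\preceq\Pi/10$.

Take $R=I$, and let $\Pi_M(Q)$ be the $M$-step Riccati matrix for the state weight $Q$. If $\Pi/2\preceq Q\preceq\Pi$, comparison with the zero input gives $0\preceq\Pi_M(Q)-Q\preceq\Pi/9$. Hence the continuous map $Q\mapsto\Pi+Q-\Pi_M(Q)$ sends this matrix interval into itself. Brouwer's theorem provides a $Q$ in it with $\Pi_M(Q)=\Pi$. For this $Q$, we have $V_M(y)\ge\|y\|_\Pi^2$ on $\mathbb X$, with equality whenever $\|y\|^2_\Pi\le\varepsilon_0$, for some $\varepsilon_0>0$.

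To verify Assumption 1, note that $A^\top QA\preceq Q/5$ and that the zero input is always admissible. Thus $V_M(x)\le\frac54\|x\|_Q^2$ on $\mathbb X$. The last input of a minimizer for $V_M(x)$ is zero, so shifting the minimizer and appending another zero adds the cost
$$\|Ax(M-1)\|_Q^2\le\tfrac15V_M(x)\le\tfrac14\|x\|_Q^2.$$
Hence (1) holds on all of $\mathbb X$ with $\alpha=3/4$. We take $\beta$ so large that $\Omega=\mathbb X$.

iv) Consider a $\tau$-state with $0<\tau\le\tau_0$. By (10), the admissible sequence $(\bar u,0,\dots,0)$ has an endpoint of norm $O(\tau)$. The optimal endpoint $y^*$ therefore satisfies $\|y^*\|_\Pi^2\le O(\tau^2)+NL/\lambda$. After decreasing $\tau_0$, this is at most $\varepsilon_0$ for all large $\lambda$. So $V_M$ equals $\|\cdot\|^2_\Pi$ at $y^*$ and at every point of smaller $\Pi$-norm.

Suppose that the optimal sequence $\boldsymbol u^*$ has $s:=s^*(0)<1$. Let $s^\sharp=g(\nu(\tau))\ge2$ and $u^\sharp=(\nu(\tau),s^\sharp)\in\mathbb U$. Replace the first two inputs by
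$$\begin{aligned}
u'(0)&=(1-t)u^*(0)+t\,u^\sharp, & t&=\frac{1-s}{s^\sharp-s},\\
u'(1)&=(1-t')u^*(1)+t'\bar u, & t'&=\frac{1-s}{1-s+\tau/4}.
\end{aligned}$$
Both lie in $\mathbb U$ by convexity. They are admissible because $s'(0)=1$ and $|s'(1)|\le|s^*(1)|$.

Substitution in (10) shows that $(e(N),q(N))$ is multiplied by $1-t'$. Since $v^*(0)\in D_1$, (9) gives $\|w^*(N)\|\ge\tau^p/2$ and
$$\|w'(N)\|\le(1-t)\|w^*(N)\|+t\,\frac{\tau^p}{4}\le\left(1-\frac t2\right)\|w^*(N)\|.$$
The matrix $\Pi$ is diagonal and is a multiple of the identity on $w$, and $s^\sharp-s$ is bounded. So the weighted tail cost falls by at least $c_1\lambda\tau^{2p}(1-s)$.

On the other hand, $t\le1-s$, $t'\le4(1-s)/\tau$, and $S$ is Lipschitz on compact sets. So the head cost rises by at most $c_2(1-s)/\tau$. The constants $c_1,c_2>0$ do not depend on $\lambda$, $\tau$ or the state. Optimality therefore forces
$$s^*(0)=1\qquad\text{whenever }\lambda\tau^{2p+1}>c_2/c_1.$$

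Start from any $\tau_0$-state. By induction, $x_k$ is a $(4^{-k}\tau_0)$-state for at least $\ln\lambda/((2p+1)\ln4)-O(1)$ steps. At each of these steps $q=1$, so $\ell_k$ is at least the smallest eigenvalue of $Q$. This proves the lower bound. ∎

Combining Corollary 8 with Theorems 11 and 13 gives the following characterization.

**Corollary 14.** Fix $N\ge2$, $M\ge1$ and a compact convex semialgebraic set $\mathbb U$ with the origin in its interior. The ratio $\kappa(\lambda)$ is bounded for every convex LQ problem with input set $\mathbb U$ and polytopic $\mathbb X$ if and only if $\mathbb U$ is a P-set. Otherwise, the largest order of growth of $\kappa$ among these problems is exactly $\ln\lambda$.

**Remark 15.** The condition $N\ge2$ is needed. For $N=1$ we have $y_k=x_{k+1}$, so (5) directly gives the uniform entry time for large $\lambda$ in the proof of Theorem 11. The conclusions of that theorem then hold for every convex LQ problem.

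## IV. Example

The plant in Theorem 13 has uncontrollable modes. The next example shows that logarithmic growth also occurs for a pair $(A,B)$ that is controllable within the horizon. Let $u=(a,b,s)$ and
$$\mathbb U=\{u\in[-1,1]^3:a^2\le(1+s)(1-b)\},$$
a truncated second-order cone with the origin in its interior. In this section, subscripts on $x$ denote components. Consider
$$x^+=\left(s,\ \ b-x_1,\ \ a,\ \ x_2+\tfrac12x_4,\ \ x_3+x_4\right),$$
with $Q=\operatorname{diag}(32,24,3,8,1)$, $R=I$, $N=2$ and $M=1$. The system is controllable in two steps.

Let $\mathbb X$ be the centered box with half-widths $(1,2,1,4,5)$. It is invariant under every input in the cube. Moreover,
$$\|Ax\|_Q^2\le24x_1^2+16x_2^2+2x_3^2+6x_4^2\le\tfrac34\|x\|_Q^2,$$
so Assumption 1 holds with $\alpha=1/4$ and $\Omega=\mathbb X$.

Take a state with $x_1=1$ and $\tau:=-(x_2+x_4/2)\in(0,1/10]$, and assume that $\lambda\tau^3\ge160$. Given the first input $(a,b,s)$, the optimal second input is $(0,\,24\lambda s/(1+24\lambda),\,0)$. With $\delta=1-b$, the remaining cost is, up to a constant,
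$$G=4a^2+(1-\delta)^2+24\delta^2+c_\lambda s^2+\lambda\left[8\left(\delta+\tfrac\tau2\right)^2+(a-\tau)^2\right],$$
where $33<c_\lambda<34$. For $\delta\ge0$, its derivative in $\delta$ is
$$G_\delta=-2+50\delta+16\lambda\delta+8\lambda\tau\ge7\lambda\tau.$$
For $s>-1$ we may therefore substitute the least feasible value $\delta=a^2/(1+s)$, which leaves a convex function of $(a,s)$. The case $s=-1$ is covered by continuity.

At $s=1$, the minimizing $a$ satisfies $a=2\lambda\tau/(8+2\lambda+G_\delta)$, so $0<a<\tau$. Then $\delta\le1/200$ and $G_\delta\le\lambda$, which gives $a\ge\tau/2$. The derivative in $s$ at this point is
$$2c_\lambda-\tfrac14G_\delta a^2\le68-\tfrac7{16}\lambda\tau^3<0.$$
By convexity, this point is optimal. The next state again has $x_1=1$, with $\tau^+=(\tau+a^2)/2\in[\tau/2,\tau]$.

Starting from $x=(1,-1/10,0,0,0)$, this argument applies at every time $k$ with $\lambda\ge160000\cdot8^k$, and each such step costs at least $32$. The zero input gives $V_\infty(x)\le4\|x\|_Q^2$. Thus
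$$J^{cl}(x;\lambda)\ge32\log_8\frac{\lambda}{160000},\qquad V_\infty(x)<129.$$
If $\mathbb U$ is replaced by any inscribed polytope with the origin in its interior, however accurate, then Theorem 11 applies and the closed-loop cost is bounded in $\lambda$.

## V. Conclusions

We have examined the performance lost by raising the tail weight, for fixed horizons and compact constraint sets. Under Assumptions 1 and 2, the closed-loop cost grows at most logarithmically. For convex LQ problems constrained by P-sets, the enlarged regions of [4] come with stability and suboptimality constants that do not depend on the weight. For semialgebraic input sets and $N\ge2$, the P-property is exactly what guarantees this for all such problems with polytopic state constraints. We have not determined whether it remains necessary for input sets that are not semialgebraic.

## Appendix

### A. Proof of Lemma 7

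Near the origin, Assumptions 1 and 2 are inequalities between quadratic forms. By homogeneity, for all $y\in\mathbb R^n$,
$$\|(A+BK)y\|_\Pi^2\le\|y\|_\Pi^2-\alpha\ell(y,Ky)\le(1-\alpha/\gamma)\|y\|_\Pi^2.\tag{11}$$

Drop the constraints, and write $T(x,\boldsymbol u)=\|x(N)\|_\Pi^2$. The function $S+\lambda T$ has a unique minimizer $F_\lambda x$, and the matrix $F_\lambda$ is continuous in $\lambda$. Let $F_\infty x$ be the unique minimizer of $S$ among the minimizers of $T$. Comparing the two sequences gives
$$S(x,F_\lambda x)\le S(x,F_\infty x),\qquad T(x,F_\lambda x)\le T(x,F_\infty x)+S(x,F_\infty x)/\lambda.$$
Hence $F_\lambda x$ is bounded, and each of its limit points as $\lambda\to\infty$ equals $F_\infty x$. So $F_\infty$ is linear and $F_\lambda\to F_\infty$. The corresponding closed-loop matrices $A_\lambda$, $\lambda\in[1/\alpha,\infty]$, thus form a compact set.

Each of them is Schur. For finite $\lambda$, (11) and the shifted sequence show that the optimal value decreases by at least $\|x\|_Q^2$ at each step.

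For $\lambda=\infty$, consider the positive semidefinite form $T_*(x)=\min_{\boldsymbol u}T(x,\boldsymbol u)$. The shifted sequence and (11) give $T_*(A_\infty x)\le(1-\alpha/\gamma)T_*(x)$. Therefore $\ker T_*$ is invariant, and the map induced on $\mathbb R^n/\ker T_*$ is Schur. For $x\in\ker T_*$, both $F_\infty x$ and its shift end at the origin. So $S(x,F_\infty x)$ decreases by at least $\|x\|_Q^2$ under $A_\infty$, and the restriction of $A_\infty$ to $\ker T_*$ is Schur as well.

The solution of $X-A_\lambda^\top XA_\lambda=I$ depends continuously on $A_\lambda$, so it is bounded on this compact set. It follows that $\|A_\lambda^k\|\le c'\sigma^k$, with $c'$ and $\sigma<1$ independent of $\lambda$.

Finally, the matrices $F_\lambda$ are uniformly bounded. On some ball in $\Omega$ independent of $\lambda$, the unconstrained minimizer and its optimal tail are therefore admissible, and they give the unique solution of (2). Choosing $r$ so that $c'r$ does not exceed the radius of this ball proves the lemma. ∎
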